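\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathrm m}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}

\title{The Cost of State Feedback in Singular-Stopping Control\\ Driven by Hawkes Processes: Sharp Small-Noise Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a scalar singular-stopping control problem with constant volatility $\sigma$, driven by a Hawkes process whose kernel is a positive sum of $n$ exponentials. In their Markov chain approximation of such problems, Agostino and Mastrolia restrict the regular control to continuous functions of time and state, which do not observe the intensity. We determine what this restriction costs. For bounded Lipschitz rewards, nonexpansive jumps, a convex action set and a positive Lipschitz injection price, the loss is zero when $\sigma=0$ and is at most $\sigma^{4/(n+4)}$ times a power of $\log(1/\sigma)$. The reason is that the singular control can transmit the intensity through the state. The exponent cannot be improved: for every such kernel we construct a problem with smooth coefficients whose loss is at least $c\,\sigma^{4/(n+4)}$ for small $\sigma$. Finally, we consider a risk-neutral Ornstein--Uhlenbeck project run to maturity, with continuously distributed attack sizes and a sufficiently large quadratic mitigation cost. There the loss has exact order $\min(1,\sigma^{4/5})$ for every $n$.
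\end{abstract}

\section{Introduction}

\subsection{Cyber risk mitigation without observing the threat}

Consider a power plant whose value $X$ is hit by clustered cyberattacks. Its owner injects capital through a nondecreasing process $\xi$, may abandon the project at a time $\tau$, and chooses a mitigation effort $\gamma$ that changes the damage done by the next attack. Agostino and Mastrolia \cite{AM} model the attacks by a Hawkes process with a sum of $n$ exponentials as kernel, and approximate the control problem by Markov decision processes. To obtain tightness, they restrict the regular controls to the form $\gamma_t=\psi(t,X_t)$ with $\psi$ continuous \cite[Definition 4.8 and Proposition 4.10]{AM}. Injections and stopping remain free to depend on the whole past.

This restriction is not automatic. The Markov state consists of $X$ and the $n$ factors of the intensity, and the right effort depends on those factors. One might therefore expect a loss of order one. However, the injections are informed, and they move the variable that $\psi$ reads. By placing $X$ in one of many thin stripes, the owner can tell the mitigation rule what to do. Only the Brownian noise limits this communication.

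A short computation suggests the size of the loss. An injection budget $\eps$ can displace $X$ by about $\eps$, and can hold it within about $\sigma^2/\eps$ of a moving target. This gives $M=\eps^2/\sigma^2$ distinguishable messages. Describing $n$ factors with $M$ messages costs about $M^{-2/n}$ in value. Balancing the two costs gives $\eps=\sigma^{4/(n+4)}$. We prove that this is the worst-case order, up to logarithms.

\subsection{State of the art and contribution}

Control of Hawkes jump-diffusions is surveyed in \cite{BC}, and general kernels are reduced to sums of exponentials in \cite{KT}. For one exponential and no singular control, Li, Wang and Xi \cite{LWX} construct near-optimal feedbacks of the pair formed by the state and the intensity, and Li and Wang \cite{LW} add stopping. In these works the controller knows the intensity. We know of no earlier upper or lower bound on the cost of the restriction made in \cite{AM}.

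The idea that an action can carry a message goes back to Witsenhausen \cite{Wit}. Bismut \cite{Bis} and Sandell and Athans \cite{SA} observed that, without noise, a message can be hidden in the low-order digits of an action at arbitrarily small cost. Our statement for $\sigma=0$ is an instance of their principle. Quantitative bounds in the presence of noise are known for discrete-time linear-quadratic problems, see \cite{GS,PS}. Here the sender acts in continuous time through a monotone control, and the receiver has no memory. The proofs also use three classical tools: iteration over the jumps of a piecewise deterministic process \cite{Gug,Dav}, the approximation of convex bodies due to Dudley and to Bronshtein and Ivanov \cite{Dud,BI}, and an occupation estimate of Krylov type \cite{Kry}. We prove the versions that we need.

Write $V_\sigma$ for the unrestricted value and $V^F_\sigma$ for the value under feedback. Our contributions are the following.
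\begin{enumerate}
\item Under Assumption \textbf{(A)} below (bounded Lipschitz rewards, nonexpansive jumps, convex actions, positive injection price), $V_0^F=V_0$ and
\[
V_\sigma-V_\sigma^F\le C\sigma^{4/(n+4)}\log^p(1/\sigma)\qquad(0<\sigma\le 1/2).
\]
No regularity of the value function or of optimal controls is assumed (Theorem \ref{thm:upper}).
\item For every kernel with $n$ positive weights and distinct rates, some smooth problem satisfying \textbf{(A)} has $V_\sigma-V^F_\sigma\ge c\,\sigma^{4/(n+4)}$ for all small $\sigma$ (Theorem \ref{thm:lower}).
\item For the Ornstein--Uhlenbeck project of Section \ref{sec:OU}, the loss lies between two constant multiples of $\min(1,\sigma^{4/5})$ for all $\sigma\ge0$ (Theorem \ref{thm:OU}).
\end{enumerate}
In particular, for $\sigma>0$ the class in which \cite{AM} establishes tightness may contain no near-optimal control. This does not disprove the convergence of their discrete values. It shows that the restriction changes the limiting problem, and by how much. We do not treat controlled or state-dependent volatility, and we leave open whether the logarithm is needed.

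Section \ref{sec:model} presents the model. Section \ref{sec:upper} constructs the signalling strategy. Section \ref{sec:lower} bounds what any strategy can transmit and gives the worst-case example. Section \ref{sec:OU} treats the application.

\section{The continuous time model}\label{sec:model}

\subsection{Hawkes process and notations}

Fix $T,\lambda_\infty>0$, weights $d_1,\dots,d_n>0$ and distinct rates $q_1,\dots,q_n>0$. Put $\bar q=\max_jq_j$ and $\ee(t)=(e^{q_1t},\dots,e^{q_nt})$. Let $\m$ be a probability measure with compact support in $\R_+$, and let $\varrho:\R_+\to\R_+$ be continuous. The attacks form a marked point process $N$, with times $T_k$, marks $Z_k$ and intensity $\lambda_t\,\m(dz)\,dt$, where
\[
\lambda_t=\lambda(t,u_{t-}),\qquad
\lambda(t,u)=\lambda_\infty+\sum_{j=1}^nd_je^{-q_jt}u^{(j)},\qquad
u_t=\sum_{T_k\le t}\varrho(Z_k)\ee(T_k).
\]
Thus $e^{-q_jt}u_t^{(j)}$ is the factor $\varsigma^{(j)}_t$ of \cite{AM}, and $u$ is constant between attacks. The probability of no attack in $(t,s]$, given $u_t=u$, is
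\[
S(t,s,u)=\exp\Big(-\int_t^s\lambda(r,u)\,dr\Big).
\]
Let $N_t$ count the attacks up to time $t$. Since $\lambda_t\le C(1+N_{t-})$, comparison with a linear birth process gives
\begin{equation}\label{tail}
\Pb(N_T\ge k)\le e^{-ck}.
\end{equation}
Let $W$ be an independent Brownian motion, $W^*=\sup_{t\le T}|W_t|$, and let $(\mathcal F_t)$ be the usual augmentation of the filtration of $(W,N)$. Positive constants $c,C$ may change from line to line. They depend on the data of the problem, but never on $\sigma$ or on the control. A function $f$ on a convex set is \emph{$P$-semiconvex} if $f+\frac P2|\cdot|^2$ is convex. We write $|B|$ for Lebesgue measure.

\subsection{Controlled SDE and feedback controls}

Let $\Gamma$ be a compact convex subset of a Euclidean space. A control $(\gamma,\xi,\tau)$ consists of a predictable $\Gamma$-valued process $\gamma$, an adapted nondecreasing process $\xi$ with $\xi_{0-}=0$ and $\E\xi_T<\infty$, and a stopping time $\tau\le T$. We take $\xi$ right-continuous, so an injection may follow an attack immediately. The state and the reward are
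\begin{align*}
dX_t&=\mu(X_t)\,dt+\sigma\,dW_t+d\xi_t+\int\chi(X_{t-},z,\gamma_t)\,N(dt,dz),\qquad X_{0-}=x_0,\\
\mathcal R&=\Psi(\tau,X_\tau)-\int_0^\tau K(s,X_s,\gamma_s)\,ds-\int_{[0,\tau]}\phi(s)\,d\xi_s-\sum_{T_k\le\tau}\kappa(T_k,X_{T_k-},Z_k),
\end{align*}
where $\Psi(t,x)=F(t,x)\one_{t<T}+G(x)\one_{t=T}$. A discount factor can be absorbed in these functions. We write $J_\sigma(\gamma,\xi,\tau)=\E\mathcal R$.

\begin{definition}[Feedback controls]
A control is of feedback type if $\gamma_t=\psi(t,X_{t-})$ for a continuous $\psi:[0,T]\times\R\to\Gamma$. No condition is imposed on $\xi$ and $\tau$. We denote by $V_\sigma$ the supremum of $J_\sigma$ over all controls, and by $V_\sigma^F$ its supremum over controls of feedback type.
\end{definition}

\paragraph{Assumption (A).} The drift $\mu$ is $L$-Lipschitz. The function $\chi$ is continuous, and $x\mapsto x+\chi(x,z,g)$ is $1$-Lipschitz. The functions $F,G,K,\kappa$ are bounded, continuous, and uniformly Lipschitz in $x$. The price $\phi$ is Lipschitz and positive on $[0,T]$.

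\medskip
The condition on $\chi$ covers additive and proportional losses. Repeated expanding jumps can destroy even the first moment of $X$, see \cite[Example 3.2]{LWX}.

\begin{lemma}\label{lem:stab}
Assume \textbf{(A)}. Let $X,\mathcal R$ correspond to $(\gamma,\xi,\tau)$ with volatility $\sigma$, and $X',\mathcal R'$ to $(\gamma,\xi',\tau)$ with volatility $0$. Then
\[
|\mathcal R-\mathcal R'|\le C(1+N_\tau)\sup_{t\le\tau}|X_t-X'_t|+C\sigma W^*.
\]
Moreover $|V_\sigma-V_0|\le C\sigma$.
\end{lemma}

\begin{proof}
Subtracting the state equations bounds $\sup_{t\le\tau}|\xi_t-\xi'_t|$ by the right-hand side. An integration by parts then bounds the difference of the injection costs. The other terms are Lipschitz in the state.

If $\xi=\xi'$, attacks and injections do not increase $|X-X'|$. Hence
\[
|X_t-X'_t|\le2\sigma W^*(1+N_T)+L\int_0^t|X_s-X_s'|\,ds.
\]
Gronwall's lemma and \eqref{tail} give the second claim.
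\end{proof}

\section{Transmitting the intensity through the singular control}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \textbf{(A)}. Then $V^F_0=V_0$. Moreover, there is $p$, depending only on $n$, such that
\[
0\le V_\sigma-V^F_\sigma\le C\sigma^{4/(n+4)}\log^p(1/\sigma)\qquad\text{for }0<\sigma\le1/2.
\]
\end{theorem}

We first build a nearly optimal control for $\sigma=0$ that uses few different instructions. We then transmit these instructions in the presence of noise.

\subsection{Dynamic programming over the attacks}

A \emph{plan} from $(t,x)$ is a deterministic control $(g,\xi,\tau)$ on $[t,T]$. Its path solves $dx_s=\mu(x_s)ds+d\xi_s$ with $x_{t-}=x$. Put $v_0=\Psi$ and, for $k\ge1$ and $u\in\R_+^n$,
\begin{align*}
h_k(s,x,u,g)&=\lambda(s,u)\int\big[v_{k-1}\big(s,x+\chi(x,z,g),u+\varrho(z)\ee(s)\big)-\kappa(s,x,z)\big]\m(dz)-K(s,x,g),\\
\mathcal J_k&=\int_t^\tau S(t,s,u)h_k(s,x_s,u,g_s)\,ds-\int_{[t,\tau]}S(t,s,u)\phi(s)\,d\xi_s+S(t,\tau,u)\Psi(\tau,x_\tau).
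\end{align*}
Let $v_k(t,x,u)$ be the supremum of $\mathcal J_k$ over plans. Maximizing over $g$ alone replaces $h_k$ by $H_k=\max_{g\in\Gamma}h_k$. We denote the resulting functional of $(\xi,\tau)$ by $\mathcal J_k^*$.

\begin{lemma}\label{lem:vk}
The functions $v_k$ are Borel and have the following properties.
\begin{enumerate}
\item $|v_k|\le C(k+1)$, and $v_k$ is $C(k+1)$-Lipschitz in $x$.
\item In the variable $u$, $v_k$ is $C(k+1)^2$-Lipschitz and $C(k+1)^3$-semiconvex.
\item For $k\ge1$ and $0<\eps\le1$, one can choose $(\xi,\tau)$ as a Borel function of $(t,x,u)$ so that $\xi$ is a step function, $\mathcal J^*_k\ge v_k-\eps$, and $\int_{[t,\tau]}S\phi\,d\xi\le C(k+1)$.
\item $V_0\le v_k(0,x_0,0)+Ce^{-ck}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first three points by induction on $k$. For a fixed plan write
\[
\mathcal J_k=\int r(\omega,u)\,p_u(\omega)\,d\omega.
\]
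Here $\omega\in(t,\tau)\cup\{\infty\}$ is the time of the next attack, and $d\omega$ is Lebesgue measure plus a unit mass at $\infty$. The probability density $p_u$ is given by $p_u(s)=\lambda(s,u)S(t,s,u)$ and $p_u(\infty)=S(t,\tau,u)$. The quantity $r(\omega,u)$ is the mean reward collected up to $\omega\wedge\tau$, including $v_{k-1}$ after the attack if $\omega<\infty$ and $\Psi$ otherwise. It depends on $u$ only through a translate of the last argument of $v_{k-1}$.

\emph{Point 1.} Stopping at once gives $v_k\ge-\|\Psi\|_\infty$. Since $r$ plus the injection cost is at most $\max(\sup v_{k-1},\|\Psi\|_\infty)+C$, we get $v_k\le C(k+1)$. We also see that a $1$-optimal plan has expected injection cost at most $C(k+1)$ and satisfies
\begin{equation}\label{absr}
\int|r(\omega,u)|\,p_u(\omega)\,d\omega\le C(k+1).
\end{equation}
Under the same plan, paths from $x$ and $x'$ stay within $e^{L(s-t)}|x-x'|$ of each other. Attacks are nonexpansive. So if $v_{k-1}(s,\cdot,u)$ is $Ae^{L(T-s)}$-Lipschitz, then $v_k(t,\cdot,u)$ is $(A+C)e^{L(T-t)}$-Lipschitz.

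\emph{Point 2.} The intensity is affine in $u$ and at least $\lambda_\infty$. Hence the first two derivatives of $\log p_u$ in $u$ are bounded on $\R_+^n$. Write $p,p_\pm$ and $r,r_\pm$ for the values at $u$ and $u\pm y$, where $|y|\le1$. Then
\[
|p_\pm-p|\le C|y|\,p,\qquad|p_++p_--2p|\le C|y|^2p.
\]
Use a nearly optimal plan for $u$ at the points $u\pm y$ as well, and apply \eqref{absr} to the identities
\begin{align*}
r_+p_+-rp&=(r_+-r)p_++r(p_+-p),\\
r_+p_++r_-p_--2rp&=(r_++r_--2r)p+\sum_\pm(r_\pm-r)(p_\pm-p)+r(p_++p_--2p).
\end{align*}
The Lipschitz and semiconvexity constants $A_k,B_k$ of $v_k$ thus satisfy
\[
A_k\le A_{k-1}+C(k+1),\qquad B_k\le B_{k-1}+CA_{k-1}+C(k+1),
\]
with $A_0=B_0=0$.

\emph{Point 3 and measurability.} Consider the countable family of pairs $(\xi,\tau)$ in which $\xi$ has finitely many jumps of rational size and no other increase, and all times belong to $(\mathbb Q\cap[t,T])\cup\{T\}$. Any pair can be approximated by members of this family, with $\tau$ approached from the right and the paths converging almost everywhere and at the stopping time. By dominated convergence, $v_k$ is the supremum of $\mathcal J_k^*$ over this family. So $v_k$ is Borel, and we may select the first $\eps$-optimal member in a fixed enumeration.

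\emph{Point 4.} Take $\sigma=0$ and reveal $W$ at time $0$. In the filtration of a marked point process, a control coincides between $T_i$ and $T_{i+1}$ with a plan determined by the information at $T_i$, see \cite{Jac} or \cite[Appendix A2]{Dav}. By induction, any control forced to stop at $T_k$, before any injection at that time, has expected reward at most $v_k(0,x_0,0)$. Forcing this stop loses at most $C(1+N_T)\one_{N_T\ge k}$. We conclude with \eqref{tail}.
\end{proof}

\subsection{Short lists of actions}

The next lemma is the argument of \cite{Dud,BI}, written for suprema of semiconvex functions.

\begin{lemma}\label{lem:menu}
Let $P,R\ge1$. Let $(f_\alpha)$ be a family of $P$-Lipschitz and $P$-semiconvex functions on $Q=[0,R]^n$ with finite supremum $f$. For $0<\eps\le1$, some subfamily with at most $C_n(PR)^n\eps^{-n/2}$ members has maximum at least $f-\eps$ on $Q$.
\end{lemma}

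\begin{proof}
Adding $\frac P2|u|^2$, we may assume that every $f_\alpha$ is convex and $C_nPR$-Lipschitz. For each $u$ choose $\alpha(u)$ with $f_{\alpha(u)}(u)\ge f(u)-\eps/4$. Choose also a subgradient $b(u)$ of $f_{\alpha(u)}$ at $u$ with $|b(u)|\le C_nPR$. Set
\[
\Delta(u,u')=f(u')-f_{\alpha(u)}(u)-b(u)\cdot(u'-u)\ \ge\ f(u')-f_{\alpha(u)}(u')\ \ge\ 0.
\]
Then
\[
\Delta(u,u')+\Delta(u',u)\le\frac\eps2+(b(u)-b(u'))\cdot(u-u')\le\frac\eps2+\frac14\big|u+b(u)-u'-b(u')\big|^2.
\]
Cover the range of $u\mapsto u+b(u)$ by cubes of diameter $\sqrt\eps$. For each cube that meets the range, keep one $\alpha(u)$ with $u+b(u)$ in that cube.
\end{proof}

From now on $\eps>0$ is small, and $\Lambda$ denotes any quantity bounded by $C\log^p(1/\eps)$ with $p$ depending only on $n$. By Lemma \ref{lem:vk}, we can fix an integer $1\le k^*\le C\log(1/\eps)$ such that
\begin{equation}\label{kstar}
V_0\le v_{k^*}(0,x_0,0)+\eps.
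\end{equation}
Up to the $k^*$-th attack, $u_t$ stays in a cube $Q=[0,R]^n$ with $R\le\Lambda$. For $k\le k^*$ and $u\in Q$, the function $h_k$ is bounded by $\Lambda$, $\Lambda$-Lipschitz in $(x,u)$, and $\Lambda$-semiconvex in $u$.

Let $\Phi_s$ be the flow of $\dot x=\mu(x)$ from time $0$. It is an increasing bijection of $\R$ whose difference quotients lie in $[e^{-LT},e^{LT}]$. For $a\in\mathbb Z$, define the \emph{track} $x^a(s)=\Phi_s(a\eps)$.

A \emph{window} is an interval
\[
I_{l,i}=[i2^{-l}T,(i+2)2^{-l}T]\cap[0,T],\qquad 0\le l\le\lceil\log_2(1/\eps)\rceil,\quad0\le i<2^l.
\]
Windows with the same $l$ and the same value of $i$ modulo $3$ are disjoint. Every interval $J\subset[0,T]$ lies in a window $I$ with
\begin{equation}\label{window}
|I|\le4|J|+2\eps T.
\end{equation}

Fix $1\le k\le k^*$, a track $a$ and a window $I$. Apply Lemma \ref{lem:menu} to the functions
\[
u\longmapsto\frac1{|I|}\int_Ih_k(s,x^a(s),u,g(s))\,ds,\qquad g\in C(I;\Gamma).
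\]
Their supremum is the average of $H_k$ over $I$. Indeed, $h_k$ is continuous in $g$, and Borel functions with values in the convex set $\Gamma$ are almost everywhere limits of continuous ones. We obtain continuous functions $g_{k,a,I,j}$, $j\le\Lambda\eps^{-n/2}$, such that for each $u\in Q$ some $j$ satisfies
\begin{equation}\label{list}
\int_I\big[H_k(s,x^a(s),u)-h_k(s,x^a(s),u,g_{k,a,I,j}(s))\big]ds\le\eps|I|.
\end{equation}
The integrand is nonnegative, so the same bound holds on every subinterval of $I$.

\subsection{A noiseless control that follows the tracks}

Fix $1\le k\le k^*$ and $(t,x,u)$ with $u\in Q$. Take the pair $(\xi,\tau)$ of Lemma \ref{lem:vk}(3), with path $x_s$. Then $y_s=\Phi_s^{-1}(x_s)$ is a nondecreasing step function. Put
\[
a(s)=\lceil y_s/\eps\rceil+D,\qquad D=\lceil e^{2LT}(1+T)\rceil.
\]
The \emph{rounded plan} follows $x^{a(s)}(s)$ and stops at $\tau$. We call the maximal intervals of $[t,\tau]$ on which $a$ is constant its \emph{stays}. For a stay $J$, take the first window $I\supset\overline J$ satisfying \eqref{window} and the first $j$ satisfying \eqref{list}. During $J$, the rounded plan uses the action $g_{k,a,I,j}$.

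\begin{lemma}\label{lem:round}
The rounded plan satisfies $\mathcal J_k\ge v_k(t,x,u)-\Lambda\eps$.
\end{lemma}

\begin{proof}
Rounding moves the path by at most $C\eps$, hence it changes the cumulative injection by at most $C\eps$. The function $s\mapsto S(t,s,u)\phi(s)$ has supremum and total variation at most $C$. So rounding changes $\int S\phi\,d\xi$ by at most $C\eps$, and $\mathcal J_k^*$ by at most $\Lambda\eps$.

Let $t_J$ be the left end of the stay $J$. Each change of track requires an injection of at least $e^{-LT}\eps$. Since $\min\phi>0$ and $\int S\phi\,d\xi\le\Lambda$, we have
\[
\sum_JS(t,t_J,u)\le\Lambda/\eps.
\]
By \eqref{window} and \eqref{list}, using the listed actions instead of the optimal ones loses at most
\[
\sum_JS(t,t_J,u)\,\eps\,(4|J|+2\eps T)\le4T\eps+\Lambda\eps.\qedhere
\]
\end{proof}

Define a control $(\hat\gamma,\hat\xi,\hat\tau)$ for $\sigma=0$, with state $\hat X$ and reward $\hat{\mathcal R}$, as follows. It starts with the rounded plan for $k^*$. After the $i$-th attack, it switches to the rounded plan for $k^*-i$ from the new state. It stops when the current plan stops, or at the $k^*$-th attack. We take $\hat\gamma$ left-continuous. By Lemma \ref{lem:round} and induction, together with \eqref{kstar},
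\begin{equation}\label{nominal}
\E\hat{\mathcal R}\ge v_{k^*}(0,x_0,0)-k^*\Lambda\eps\ge V_0-\Lambda\eps.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Step 1: the feedback function.}
Give the function $g_{k,a,I_{l,i},j}$ the label $(k,l,i\bmod3,j)$. Number the labels by $\nu=0,\dots,M-1$, where $M\le\Lambda\eps^{-n/2}$. Adding unused labels, we may assume $M\ge L$. Put $\eta=\eps/(2M)$. To the function $g_{k,a,I,j}$ with label $\nu$ we attach the \emph{tube}
\[
\big\{(s,x):\ s\in I,\quad\Phi_s^{-1}(x)-\eps s\in[a\eps+2\nu\eta,\ a\eps+(2\nu+1)\eta]\big\}.
\]
The tubes are closed, pairwise disjoint, and form a locally finite family. On each tube set $\psi(s,x)=g_{k,a,I,j}(s)$. Tietze's theorem, followed by projection on $\Gamma$, extends $\psi$ to a continuous map $[0,T]\times\R\to\Gamma$.

The lower edge of a tube is the Lipschitz curve $\underline x(s)=\Phi_s(a\eps+2\nu\eta+\eps s)$. Put $\eta'=e^{-LT}\eta$ and $v=e^{-LT}\eps/2$. The tube contains $[\underline x(s),\underline x(s)+\eta']$, and
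\begin{equation}\label{edge}
\underline x'(s)\ge\mu(\underline x(s))+2v\quad\text{a.e.},\qquad L\eta'\le v.
\end{equation}

\paragraph{Step 2: the injections.}
The noiseless control depends on $N$ only, so it can be computed alongside the noisy state $X$. Each of its stays designates a tube. At the start of a stay, inject so as to bring $X$ up to the lower edge of that tube. During the stay, reflect $X$ upwards at this edge. Use $\gamma_s=\psi(s,X_{s-})$, and stop at $\hat\tau\wedge\rho$, where
\[
\rho=\inf\big\{s:\ \sigma(W_s-W_{s'})-v(s-s')\ge\eta'\text{ for some }s'\le s\big\}.
\]

We claim that, until it stops, $X$ stays in the designated tube and is below the new edge whenever a stay begins. We argue by induction over the stays.

During a stay, $\zeta=X-\underline x$ starts from $0$. As long as $0<\zeta\le\eta'$, \eqref{edge} gives $d\zeta\le-v\,ds+\sigma\,dW$. Considering the last zero of $\zeta$, we see that $\zeta$ cannot reach $\eta'$ before $\rho$. So $X$ remains in the tube. In particular $\gamma=\hat\gamma$, and
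\begin{equation}\label{shadow}
|X-\hat X|\le e^{LT}(1+T)\eps.
\end{equation}

At a planned change of stay, $a$ increases. The new tube then lies above all tubes of the old track. At an attack at time $t$, nonexpansiveness preserves \eqref{shadow}. If $x$ is the point where $\hat X$ lands, then $X$ lands at a point $x'$ with
\[
\Phi_t^{-1}(x')\le\Phi_t^{-1}(x)+D\eps\le a(t)\eps.
\]
So $x'$ is below the new edge. The same holds at time $0$. This proves the claim, and we have constructed a control of feedback type.

\paragraph{Step 3: the probability of failure.}
Let $\sigma>0$, and cut $[0,T]$ into blocks of length $h=\eta'/(4v)=1/(4M)$. Suppose that $\sigma W$ oscillates by at most $vh$ on every block. Then $\sigma(W_s-W_{s'})\le v(s-s')+\eta'/2$ for all $s'\le s\le T$, so $\rho>T$. The Gaussian maximal inequality therefore gives
\[
\Pb(\rho\le T)\le CM\exp\Big(-\frac{c\,\eps^2}{M\sigma^2}\Big)\le CM\exp\Big(-\frac{\eps^{2+n/2}}{\Lambda\sigma^2}\Big).
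\]
Take $\eps=\sigma^{4/(n+4)}\log^{p'}(1/\sigma)$, with $p'$ large depending on $n$. For small $\sigma$ we get $\Pb(\rho\le T)\le\eps$.

\paragraph{Step 4: conclusion.}
Stopping the noiseless control at $\hat\tau\wedge\rho$ saves injections, and changes the rest of its reward by at most $\Lambda\one_{\rho\le T}$. Lemma \ref{lem:stab}, \eqref{shadow} and \eqref{nominal} then give
\[
V^F_\sigma\ge\E\hat{\mathcal R}-\Lambda\eps-C\sigma\ge V_\sigma-\Lambda\eps-C\sigma.
\]
This proves the bound for small $\sigma$. For the remaining values of $\sigma$, it holds because $V_\sigma-V_\sigma^F\le C$. If $\sigma=0$, then $\rho=\infty$ and we can let $\eps\to0$. \qed

\section{Lower bound}\label{sec:lower}

\subsection{How much a singular control can transmit}

Fix $0\le a<b\le T$, $C_0\ge1$ and $\sigma>0$. We consider processes of the form
\begin{equation}\label{U}
U_t=U_a+\int_a^t\sigma_s\,dW_s+A_t,\qquad t\in[a,b].
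\end{equation}
Here $\sigma_s\in[\sigma,C_0\sigma]$ is deterministic, $U_a$ is $\mathcal F_a$-measurable, and $A$ is adapted, right-continuous and nondecreasing, with $A_a=0$ and $\E A_b<\infty$. The first lemma says that confining $U$ to a small set requires a large injection.

\begin{lemma}\label{lem:occ}
If $U_a$ is deterministic, then every Borel set $B\subset[a,b]\times\R$ satisfies
\[
\E\int_a^b\one_B(t,U_t)\,dt\le\frac C\sigma\,(\E A_b+\sigma)^{1/2}\,|B|^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $(U',A')$ be an independent copy of $(U,A)$. Let $k_\eta$ be the centered Gaussian density of variance $\eta$. Define $f$ by $f''=k_{2\eta}$ and $f(0)=f'(0)=0$. Then $f$ is convex, $|f'|\le1/2$ and $0\le f(x)\le|x|/2$. In It\^o's formula for $f(U-U')$, the jump corrections are nonnegative. Hence
\[
\sigma^2\int_a^b\E\,k_{2\eta}(U_t-U'_t)\,dt\le\E f(U_b-U'_b)+\tfrac12\E(A_b+A'_b)\le C(\E A_b+\sigma).
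\]
The expectation $\E\,k_{2\eta}(U_t-U_t')$ is the squared $L^2$ norm of the law of $U_t$ convolved with $k_\eta$. Letting $\eta\to0$, the measure $dt\,\Pb(U_t\in dx)$ has a density with squared $L^2$ norm at most $C(\E A_b+\sigma)/\sigma^2$. We conclude by the Cauchy--Schwarz inequality.
\end{proof}

In the next statement, $\Theta$ is the message and $Y$ is roughly the position the state would have without injections.

\begin{proposition}\label{prop:channel}
Let $U$ be as in \eqref{U}. Let $\Theta\in\R^m$ and $Y\in\R$ be $\mathcal F_a$-measurable, let $E\in\mathcal F_a$, and let $E'\subset E$ be an event. Let $\psi$ and $f$ be Borel functions with values in the same Euclidean space, and let $\ell\ge0$. Suppose that:
\begin{enumerate}
\item $\Pb(E')\ge1/C_0$, $|Y|\le C_0$ on $E$, and the law of $(\Theta,Y)$ restricted to $E$ has a density bounded by $C_0$;
\item on $E$, $\Theta$ lies in a Borel set $O$, and $|f(t,u)-f(t,u')|\ge|u-u'|/C_0$ for $t\in[a,b]$ and $u,u'\in O$;
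\item $\E\big[\one_E(|U_a-Y|+A_b)\big]\le C_0(\ell+\sigma)$ and $\E\big[\one_{E'}\int_a^b|\psi(t,U_t)-f(t,\Theta)|^2dt\big]\le C_0\ell$.
\end{enumerate}
Then $\ell\ge c\min(1,\sigma^{4/(m+4)})$, where $c$ depends only on $C_0,m,a,b$.
\end{proposition}

\begin{proof}
The hypotheses persist when $\ell$ increases, so we may assume $\ell>0$. For a constant $C_1$, consider the $\mathcal F_a$-measurable random set
\[
B=\big\{(t,x)\in[a,b]\times\R:\ |x-Y|\le C_1(\ell+\sigma),\ \ |\psi(t,x)-f(t,\Theta)|\le C_1\sqrt\ell\big\}.
\]
Hypothesis 3 gives $\E[\one_E|U_t-Y|]\le C(\ell+\sigma)$. By Markov's inequality, we can fix $C_1$ so large that
\begin{equation}\label{visit}
\E\Big[\one_E\int_a^b\one_B(t,U_t)\,dt\Big]\ge\frac{b-a}{2C_0}.
\end{equation}

Write $x=Y+y$. For fixed $t$, $y$ and a fixed value of $Y$, hypothesis 2 shows that the second condition in $B$ confines $\Theta$ to a set of diameter at most $2C_0C_1\sqrt\ell$. By hypothesis 1, this condition and $E$ hold together with probability at most $C\ell^{m/2}$. Integrating over $t$ and $|y|\le C_1(\ell+\sigma)$ gives
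\[
\E[\one_E|B|]\le C(\ell+\sigma)\ell^{m/2}.
\]

Under a regular conditional law of $(W-W_a,A)$ given $\mathcal F_a$, the first component is almost surely still a Brownian motion in the filtration of the pair. Under this law $B$ and $U_a$ are deterministic, so Lemma \ref{lem:occ} applies. By the Cauchy--Schwarz inequality, the left-hand side of \eqref{visit} is at most
\[
\frac C\sigma\,\big(\E[\one_EA_b]+\sigma\big)^{1/2}\big(\E[\one_E|B|]\big)^{1/2}\le\frac C\sigma\,(\ell+\sigma)\,\ell^{m/4}.
\]
Thus $(\ell+\sigma)\ell^{m/4}\ge c\sigma$. If $\ell\le\sigma$, this gives $\ell\ge c$. Otherwise it gives $\ell^{1+m/4}\ge c\sigma$.
\end{proof}

\subsection{A problem that needs all $n$ factors}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any $T,\lambda_\infty,d_j,q_j$ as in Section \ref{sec:model}, and take $\varrho\equiv1$. There are a mark law and a problem satisfying \textbf{(A)}, with $\Gamma=[-1,1]^n$ and smooth coefficients independent of $\sigma$, such that
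\[
V_\sigma-V_\sigma^F\ge c\,\sigma^{4/(n+4)}\qquad\text{for all small }\sigma>0.
\]
The bound also holds if all Borel feedback functions are allowed.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.}
An attack will have one of $n$ types. It resets the state to a region associated with its type, where a running reward is collected until the next attack.

Let $\m$ be uniform on the union of the intervals $[4i-\frac12,4i+\frac12]$, $1\le i\le n$. Put $D_i=[4i-\frac32,4i+\frac32]$. Choose smooth bounded Lipschitz functions $p_i,\beta_i,\vartheta$ such that:
\begin{itemize}
\item on $D_i$, $p_i=1$ and $\beta_i(x)=x-4i$;
\item $p_i$ and $\beta_i$ vanish at $0$ and on $D_j$ for $j\ne i$;
\item $0\le\vartheta'\le1$, and $\vartheta(x)=x$ on $[0,4n+2]$.
\end{itemize}
With smooth weights $w_i$ to be chosen in Step 3, set $x_0=0$, $\mu=\kappa=G=0$, and
\[
\chi(x,z,g)=z+\sum_ig_ip_i(z)-\vartheta(x),\qquad K(t,x,g)=\frac{|g|^2}2-\sum_iw_i(t)\beta_i(x).
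\]
Take $F=-T\|K\|_\infty$ and $\phi=1+TL_K$, where $L_K$ is the Lipschitz constant of $K$ in $x$. Assumption \textbf{(A)} holds. Continuing to $T$ without further injections is pathwise at least as good as stopping, so we take $\tau=T$.

\emph{Step 2: the reward.}
Given a control, let $X^0$ be the state driven by the same process $\gamma$, with $\sigma=0$ and $\xi=0$. After an attack with mark $Z_k\in D_i$, it equals $Z_k+\gamma^i_{T_k}\in D_i$. As in Lemma \ref{lem:stab},
\begin{equation}\label{X0}
|X_t-X^0_t|\le\xi_t+2\sigma W^*(1+N_T).
\end{equation}
By the choice of $\phi$,
\[
J_\sigma(\gamma,\xi,T)\le J_0(\gamma,0,T)-\E\xi_T+C\sigma,\qquad J_\sigma(\gamma,0,T)\ge J_0(\gamma,0,T)-C\sigma.
\]

Given $\mathcal F_{T_k}$, the mean of $\int_{T_k}^{T_{k+1}\wedge T}w_i\,ds$ is $\int_{T_k}^Tw_i(s)S(T_k,s,u_{T_k})\,ds$. Moreover $\int\beta_i(z+\sum_jg_jp_j(z))\,\m(dz)=g_i/n$. Compensating the sum over attacks, we obtain
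\begin{gather*}
J_0(\gamma,0,T)=\E\int_0^T\Big(\gamma_t\cdot f(t,u_{t-})-\frac{|\gamma_t|^2}2\Big)dt,\\
f_i(t,u)=\frac{\lambda(t,u)}n\int_t^Tw_i(s)\,S(t,s,u+\ee(t))\,ds.
\end{gather*}
Since $\lambda(t,u)\le e^{\bar qT}\lambda(s,u+\ee(t))$, we have $|f_i|\le e^{\bar qT}\|w_i\|_\infty$. We will take the $w_i$ small enough that $f$ has values in $\Gamma$. Comparing with the control $(f(t,u_{t-}),0,T)$, we get
\begin{equation}\label{regret}
V_\sigma-J_\sigma(\gamma,\xi,T)\ge\ell-C\sigma,\qquad\ell:=\E\xi_T+\frac12\,\E\int_0^T|\gamma_t-f(t,u_{t-})|^2dt.
\end{equation}

\emph{Step 3: the weights.}
Put $a=T/2$, fix $0<t_1^*<\dots<t_n^*<a$, and let $u^*=\sum_l\ee(t_l^*)$. For suitable constants $c_j$,
\[
\omega_j(s):=\partial_{u^{(j)}}\log\big[\lambda(a,u)S(a,s,u+\ee(a))\big]\Big|_{u=u^*}=c_j+\frac{d_j}{q_j}e^{-q_js}.
\]
These $n$ functions are linearly independent on $[a,T]$. Take $w_i=\epsilon_0\omega_i$ with $\epsilon_0>0$ small. Then
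\[
\partial_{u^{(j)}}f_i(a,u^*)=\frac{\epsilon_0}n\int_a^T\omega_i(s)\,\omega_j(s)\,\lambda(a,u^*)S(a,s,u^*+\ee(a))\,ds,
\]
which is a positive definite matrix. By continuity, hypothesis 2 of Proposition \ref{prop:channel} holds for some $b\in(a,T)$ and some ball $O$ around $u^*$.

\emph{Step 4: the message.}
A nontrivial combination of $n$ distinct real exponentials has at most $n-1$ real zeros, so $\det(q_je^{q_jt^*_l})\ne0$. Hence $(t_l)\mapsto\sum_l\ee(t_l)$ maps a small neighborhood $\mathcal U$ of $(t^*_l)$ diffeomorphically into $O$, with Jacobian bounded away from zero. Set
\[
E=\{N_a=n,\ (T_1,\dots,T_n)\in\mathcal U\},\qquad E'=E\cap\{N_b=n\},\qquad\Theta=u_a,\qquad Y=X^0_a.
\]
The event $E'$ has a positive probability that depends neither on $\sigma$ nor on the control. On $\{N_a=n\}$, the attack times have a bounded density, so $\Theta$ has a bounded density on $E$.

Since $\varrho\equiv1$, the marks are independent of the attack times. Condition on $W$, on all attack times and on $Z_1,\dots,Z_{n-1}$. Then $\gamma_{T_n}$ is known and $Z_n$ has law $\m$. On $E$, the variable $Y$ therefore has a conditional density at most $1$, and $|Y|\le4n+2$. This proves hypothesis 1.

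Now let $\gamma_t=\psi(t,X_{t-})$ with $\psi$ Borel, and put $U_t=X_a+\sigma(W_t-W_a)+\xi_t-\xi_a$. On $E'$ we have $U_t=X_t$ and $u_t=\Theta$ for $t\in[a,b]$. Hypothesis 3 follows from \eqref{X0} and the definition of $\ell$. Proposition \ref{prop:channel} with $m=n$ gives $\ell\ge c\,\sigma^{4/(n+4)}$ for $\sigma\le1$. The term $C\sigma$ in \eqref{regret} is of smaller order.
\end{proof}

\begin{remark}
The exponent is also attained with a scalar action, if the coefficients are only required to be continuous in it, as in \textbf{(A)} and in \cite{AM}. Take $\Gamma=[0,1]$ and compose the action with a continuous surjection onto $[-1,1]^n$. This map has a Borel right inverse, so $V_\sigma$ is unchanged. The lower bound for Borel feedbacks still applies.
\end{remark}

\section{Application to cyber risk mitigation: an Ornstein--Uhlenbeck project}\label{sec:OU}

We add a mitigation effort $\gamma_t\in[0,1]$ to the mean-reverting project of \cite[Section 5]{AM}, and consider a risk-neutral owner who runs it to maturity ($\tau\equiv T$). The state and the objective are
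\begin{gather*}
dX_t=(\alpha-\delta X_t)\,dt+\sigma\,dW_t+d\xi_t-\int(1-\gamma_t)z\,N(dt,dz),\\
J_\sigma=\E\Big[X_T-\frac{c_0}2\int_0^T\gamma_t^2\,dt-\phi\,\xi_T\Big],
\end{gather*}
with constants $\delta\ge0$ and $\phi>1$. The reward is unbounded, so we argue directly rather than through Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:OU}
Assume that $\varrho\equiv1$, that $\m$ has a bounded density and mean $\bar z$, and that $c_0\ge2\bar z(\lambda_\infty+\sum_jd_j)$. Then, for every $n\ge1$ and every $\sigma\ge0$,
\[
c\min(1,\sigma^{4/5})\le V_\sigma-V^F_\sigma\le C\min(1,\sigma^{4/5}).
\]
\end{theorem}

\begin{proof}
Put $\pi_t=e^{-\delta(T-t)}$, $\theta_t=\pi_t\bar z\lambda_t/c_0$ and $\gamma^*_t=\theta_t\wedge1$. Solving the linear equation for $X_T$ shows that $(\gamma^*,0)$ is optimal, and that every control satisfies
\begin{equation}\label{OUgap}
V_\sigma-J_\sigma=\E\int_{[0,T]}(\phi-\pi_t)\,d\xi_t+c_0\,\E\int_0^T\Big[\frac{(\gamma_t-\gamma_t^*)^2}2+(\theta_t-1)^+(1-\gamma_t)\Big]dt.
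\end{equation}
We work with the process
\[
\tilde X_t=e^{\delta t}X_t-x_0-\alpha\int_0^te^{\delta s}ds=M_t+\int_{[0,t]}e^{\delta s}d\xi_s-\sum_{T_k\le t}e^{\delta T_k}(1-\gamma_{T_k})Z_k,
\]
where $M_t=\sigma\int_0^te^{\delta s}dW_s$. Feedbacks of $(t,X)$ and of $(t,\tilde X)$ form the same class.

\emph{Step 1: lower bound.}
Let $\sigma>0$, and let $\ell$ be the loss \eqref{OUgap} of a feedback control. Up to the second attack we have $\gamma^*=\theta\le1/2$. By compensation,
\[
\Pb(T_1\le T,\ \gamma_{T_1}>3/4)=\lambda_\infty\E\int_0^{T_1\wedge T}\one_{\gamma_t>3/4}\,dt\le C\ell.
\]
Take $a=T/3$, $b=2T/3$, and
\begin{gather*}
E=\{N_a=1,\ \gamma_{T_1}\le3/4\},\qquad E'=E\cap\{N_b=1\},\\
\Theta=T_1\wedge a,\qquad Y=-\one_E\,e^{\delta T_1}(1-\gamma_{T_1})Z_1.
\end{gather*}
Either $\ell\ge c$, and we are done, or $\Pb(E')\ge c$. Given $W$ and the attack times, $Y$ has a bounded density on $E$, because $1-\gamma_{T_1}\ge1/4$ there. So hypothesis 1 of Proposition \ref{prop:channel} holds with $m=1$.

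On $E'$ and for $t\in[a,b]$, we have $\gamma^*_t=f(t,\Theta)$, where
\[
f(t,s)=\frac{\pi_t\bar z}{c_0}\Big(\lambda_\infty+\sum_jd_je^{-q_j(t-s)}\Big).
\]
Since $\partial_sf\ge c$, hypothesis 2 holds. Hypothesis 3 follows from \eqref{OUgap}, with
\[
U_t=\tilde X_a+M_t-M_a+\int_{(a,t]}e^{\delta s}d\xi_s.
\]
Hence $\ell\ge c\min(1,\sigma^{4/5})$.

\emph{Step 2: upper bound.}
The control $\gamma=0$, $\xi=0$ loses at most $C$, so we may assume $\sigma\le1$. It suffices to transmit the single number $\bar\theta_t=\theta_{t+}\wedge2$. Between attacks, $|\bar\theta'|\le A-1$, where $A=1+2(\delta+\bar q)$. Let $\Delta$ be the $4$-periodic function equal to $|y|$ on $[-2,2]$. For $\eps>0$, use the feedback
\[
\gamma_t=1\wedge\Delta\big(\tilde X_{t-}/\eps-At\big)
\]
and the target $\underline x_t=\eps(\bar\theta_t+At+4j)$. At time $0$ and after each attack, reset $j$ to the least integer for which $\underline x\ge\tilde X$. Then push $\tilde X$ up to $\underline x$, and reflect it there until the next attack.

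Between attacks, $\eps\le\underline x'\le2A\eps$. By Skorokhod's formula, the injection from one attack to the next is at most $4\eps+2AT\eps+2\sup|M|$. Thus $\E\xi_T\le C(\eps+\sigma)$. The same formula gives
\[
0\le\tilde X_t-\underline x_t\le\zeta_t:=\sup_{s\le t}\big(M_t-M_s-\eps(t-s)\big).
\]
The variable $\zeta_t$ is independent of $N$. For $\sigma>0$, time reversal and the exponential martingale inequality give
\[
\Pb(\zeta_t>x)\le\exp\big(-2\eps x\,e^{-2\delta T}/\sigma^2\big).
\]
Hence $\E\zeta_t^2\le C\sigma^4/\eps^2$, which also holds for $\sigma=0$.

Since $\Delta$ is $1$-Lipschitz, $\Delta(\tilde X_t/\eps-At)$ is within $\zeta_t/\eps$ of $\bar\theta_t$. So, for almost every $t$, we have $|\gamma_t-\gamma^*_t|\le\zeta_t/\eps$, and $1-\gamma_t\le(\zeta_t/\eps-(\bar\theta_t-1))^+$ when $\theta_t\ge1$. Treating $\theta_t\le2$ and $\theta_t>2$ separately, the bracket in \eqref{OUgap} is at most $C(1+\theta_t)\zeta_t^2/\eps^2$. Therefore
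\[
V_\sigma-V^F_\sigma\le C\big(\eps+\sigma+\sigma^4/\eps^4\big).
\]
Take $\eps=\sigma^{4/5}$ if $\sigma>0$, and let $\eps\to0$ if $\sigma=0$.
\end{proof}

\begin{remark}
In this example the unrestricted optimal control never injects capital. Under feedback, injections are nevertheless indispensable. If $\xi=0$, the first bound in hypothesis 3 holds with $\sigma$ in place of $\ell+\sigma$, and the proof of Proposition \ref{prop:channel} gives $\ell\ge c$ for every $\sigma>0$. Injections used purely as signals therefore reduce the loss from order one to order $\sigma^{4/5}$.
\end{remark}

\end{document}
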